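# A Short Proof of the Tight Regret Bound for Mobile-Promotion Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform bids for impressions to fulfill advertising campaigns while it learns how the probability of winning depends on the bid. Feng, Dawande, Janakiraman, and Qi (2023) showed that the best achievable regret over $I$ seasons is $\Theta(\sqrt I)$. We give a short, elementary proof of their theorem for the same policies. The optimal bid is located by the sign of a function whose slope is at least one. A coupling shows that an estimation error shifts this function by a proportional amount, so the resulting loss is quadratic in the error. The argument needs no implicit function theorem, no structural analysis of the dynamic program, and no tail bound for maximum-likelihood estimators. It treats static and dynamic campaign arrivals together and does not assume that optimal bids are interior. It also replaces the original bound's exponential dependence on the season length $T$ by $T^{9/2}$. A short proof of the matching lower bound is included.

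**Keywords:** *online advertising*, *regret*, *coupling*, *virtual cost*, *maximum likelihood*

## 1 Introduction

A mobile-promotion platform promises advertisers a number of impressions on mobile apps and then buys those impressions, one auction at a time, on an ad exchange. Feng et al. (2023), henceforth FDJQ, study how such a platform should bid when it does not know its chances of winning. Their problem has three ingredients.

**The Demand Side:** The horizon consists of $I$ *seasons* of $T$ periods each. A *campaign* asks for a given number of impressions within a window that lies inside one season. Each impression not delivered incurs a penalty.

**The Supply Side:** Impressions arrive at random from several locations. The *win curve* of a location gives the probability that a bid placed there succeeds. A successful bid is paid, and the impression goes to a campaign that still needs it.

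**The Learning Component:** The win curves have unknown parameters. The *regret* of a policy is its expected cost in excess of that of a clairvoyant who knows them. The main theorem of FDJQ states that a policy alternating between exploration and exploitation has regret $\mathcal O(\sqrt I)$, and that no policy has a better order in the worst case.

**Overview of the Analysis:** We charge each bid its loss relative to the clairvoyant's bid in the same state. A bid computed from an estimate loses at most a constant times the squared estimation error (Lemma 1). The losses add up to the regret (Lemma 2). After $s$ rounds of exploration, the mean squared error is $\mathcal O(1/s)$ (Lemma 3). The upper bound follows by counting bids.

### 1.1 Our Contributions

We reprove the upper bounds of FDJQ for static and dynamic arrivals (their Theorems 1 and 4) and the matching lower bound (their Theorem 2). Their proof is the only earlier one known to us. It builds on the pricing analyses of Broder and Rusmevichientong (2012) and den Boer and Zwart (2015). We keep the plan that FDJQ take from the former paper, which is to show that each of $\mathcal O(\sqrt I)$ cycles contributes bounded regret. The simplification lies in what is needed to carry out this plan.

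- *No analysis of the dynamic program (DP).* FDJQ use three backward inductions. One bounds marginal values through a case analysis of the allocation rule (their Lemma A.2). One propagates the estimation error and loses a constant factor in each period (their Lemma 1). The third compares the DP with a second, history-dependent recursion (their Lemma 2). We use one coupling and one telescoping sum. Neither depends on how campaigns arrive or how impressions are allocated.

- *No differentiation of the optimal bid.* FDJQ establish uniqueness, a strict second-order condition, and smooth dependence on the parameters through the implicit function theorem (their Lemma A.1). This requires all optimal bids to be interior (their Assumptions 3 and 4). We compare the signs of two derivatives, which works equally well on the boundary.

- *No general likelihood theory.* FDJQ obtain the estimation rate from Theorem 36.3 of Borovkov (1998). We obtain it from a compactness argument and the variance of a sample mean.

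Beyond calculus and the principle of dynamic programming, we quote only Pinsker's inequality and the chain rule for the Kullback–Leibler (KL) divergence. The conclusions are also stronger. The upper bound $K_2K_1^{2T}\sqrt{IT}$ of FDJQ becomes $KT^4\sqrt{IT}$, and the constant in the lower bound rises from $1/27648$ to $1/256$. We do not revisit their secondary results on special cases.

### 1.2 Other Related Work

Each of our tools has a history. Comparing two models by running one policy in both is the idea of the simulation lemma of Kearns and Singh (2002). Lemma 2 is the performance-difference identity; see Kakade and Langford (2002). The function that locates the optimal bid is the procurement analogue of the virtual valuation of Myerson (1981). Javanmard and Nazerzadeh (2019) use virtual valuations and log-concavity to obtain a Lipschitz optimal price, and hence a quadratic loss, in a pricing problem without inventory. Viewing a discrete maximum-likelihood estimator as the minimizer of a divergence from the empirical frequencies is classical; see Birch (1964). The lower bound uses Le Cam's two-point method (Tsybakov 2009) and the uninformative action of Broder and Rusmevichientong (2012).

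Fast rates for policies computed from estimates are also known in other control problems. Mania et al. (2019) prove a quadratic loss bound in linear-quadratic control. Heymann and Sakhi (2026) prove one for second-price auctions with dynamic values. Wang et al. (2026) derive fast rates in discounted control from conditions on the growth of the action-value function and the regularity of its estimation error.

## 2 Static and Dynamic Campaign Arrivals

We restate the model of FDJQ in a notation that covers both of their settings. Let $(i,t)$ denote period $t$ of season $i$. In the *static* setting, the campaigns of a season are known when it begins. In the *dynamic* setting, at most one campaign arrives at the start of each period, independently of the past and with a known distribution. A campaign is *active* if the current period lies in its window and its target has not been met.

After any campaign arrival, at most one impression arrives. Independently of all earlier events, it comes from location $l\in\{1,\dots,L\}$ with probability $q_l>0$. A period in which an impression arrives while some campaign is active is an *opportunity*. At an opportunity, a bid $b\in B=[b^{\min},b^{\max}]$ wins with probability $p_l(\gamma_l,b)$. An impression that is won goes to the active campaign that ends first.

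Each undelivered impression incurs a penalty $e$. Up to a constant that no policy affects, the cost of a period is therefore $b-e$ if a bid $b$ wins, and zero otherwise. A policy chooses its bids as functions of the observed history.

### 2.1 Win Curves

The function $p_l$ is defined on $\Gamma_l\times B$, where $\Gamma_l\subset\mathbb R^{n_l}$ is open. The true parameter $\gamma_l^{(0)}$ lies in a known compact convex set $\Gamma_l^{(0)}\subset\Gamma_l$. Write $\gamma=(\gamma_1,\dots,\gamma_L)$ and $\Gamma^{(0)}=\prod_l\Gamma_l^{(0)}$, and let $\|\cdot\|$ be the Euclidean norm. We use the first two assumptions of FDJQ.

**Assumption 1** *Each $p_l$ is twice continuously differentiable. On $\Gamma_l^{(0)}\times B$, it takes values in $(0,1)$, is log-concave in $b$, and satisfies $\partial_bp_l>0$.*

**Assumption 2** *Each location $l$ has exploration bids $\bar b_{l,1},\dots,\bar b_{l,k_l}\in B$ such that the joint distribution of their independent outcomes determines $\gamma_l\in\Gamma_l^{(0)}$ and has a positive definite Fisher information matrix at every $\gamma_l\in\Gamma_l^{(0)}$.*

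Let $h_l=p_l/\partial_bp_l$. By Assumption 1, $h_l$ is nondecreasing in $b$, and both $p_l$ and $h_l$ are continuously differentiable on the compact convex set $\Gamma_l^{(0)}\times B$. Hence there is a constant $M\ge1$ such that, on this set and for every $l$,

$$|b-e|\le M,\qquad \partial_bp_l\le M,\qquad p_l\text{ and }h_l\text{ are }M\text{-Lipschitz in }\gamma_l. \tag{1}$$

### 2.2 Optimal Bidding for the Clairvoyant Problem

The state $c$ at the start of a period lists the unmet targets of the current season, by campaign in the static setting and by end time in the dynamic setting. Let $c^0$ be the next state if no impression is won, that is, $c$ together with any newly arrived campaign. At an opportunity, let $c^1$ be the next state if the impression is won.

A *bidding rule* specifies a bid in $B$ at every opportunity as a function of the period, the location, and $c^0$. Let $V_{i,t}(c;\gamma)$ be the minimum, over bidding rules, of the expected cost of periods $t,\dots,T$ of season $i$, starting from $c$, when the parameter is $\gamma$. For an opportunity in period $(i,t)$ at location $l$, define

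$$v(\gamma)=e+V_{i,t+1}(c^0;\gamma)-V_{i,t+1}(c^1;\gamma),\qquad f(b;\gamma)=p_l(\gamma_l,b)\,\big(b-v(\gamma)\big). \tag{2}$$

Thus $v(\gamma)$ is what the impression is worth to the platform. We suppress the dependence of $v$ and $f$ on the opportunity. With $\chi$ the indicator of an opportunity, the Bellman equation is

$$V_{i,t}(c;\gamma)=\mathbb E\Big[V_{i,t+1}(c^0;\gamma)+\chi\min_{b\in B}f(b;\gamma)\Big],\qquad V_{i,T+1}=0, \tag{3}$$

where the expectation is over the arrivals in the period. This is the recursion in Sections 2.2 and 4.1 of FDJQ.

**Regret:** Let $c_{i,1}$ be the initial state of season $i$. As in FDJQ,

$$\text{Regret}(\pi,I;\gamma^{(0)})=\mathbb E[\text{total cost under }\pi]-\sum_{i=1}^IV_{i,1}(c_{i,1};\gamma^{(0)}).$$

Define the *loss* of a bid $b$ at an opportunity by

$$\rho(b)=f(b;\gamma^{(0)})-\min_{b'\in B}f(b';\gamma^{(0)}).$$

The following lemma is the core of the argument. All three lemmas are proved in Appendix A.

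**Lemma 1** *At every opportunity, the following hold.*

*(i) $\rho(b)\le4MT$ for all $b\in B$.*

*(ii) If $\hat\gamma\in\Gamma^{(0)}$ and $\hat b$ minimizes $f(\cdot\,;\hat\gamma)$ over $B$, then $\rho(\hat b)\le25M^5T^4\|\hat\gamma-\gamma^{(0)}\|^2$.*

### 2.3 The Regret as a Sum of Losses

The next identity allows a policy to change its estimate at any time, including in the middle of a season.

**Lemma 2** *If a policy bids at every opportunity, then its regret equals the expected sum of the losses of its bids.*

## 3 Analysis of the Regret

Section 3.1 describes the policy of FDJQ. Section 3.2 proves the upper bound on its regret, and Section 3.3 gives the matching lower bound.

### 3.1 Bidding and Allocation Policy

FDJQ call the following policy BidAlloc in the static setting and DynBid in the dynamic setting. We denote both by $\hat\pi$. It runs in cycles $s=1,2,\dots$, which may cross season boundaries. Let $\Upsilon_l$ count the exploration bids placed so far at location $l$.

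- *Exploration Phase of Cycle $s$:* At an opportunity at location $l$, bid the next entry of the periodic sequence $\bar b_{l,1},\dots,\bar b_{l,k_l},\bar b_{l,1},\dots$. Stop as soon as $\Upsilon_l\ge sk_l$ for every $l$. Let $\hat\gamma_l(s)$ maximize, over $\Gamma_l^{(0)}$, the likelihood of the first $sk_l$ exploration outcomes at location $l$.

- *Exploitation Phase of Cycle $s$:* At each of the next $Ls$ opportunities, bid a minimizer of $f(\cdot\,;\hat\gamma(s))$ over $B$.

The amount of the $n$th exploration bid at each location is fixed in advance. We may therefore draw all exploration outcomes beforehand, as independent Bernoulli variables, and reveal them when needed. This defines $\hat\gamma(s)$ for every $s$, even if the horizon ends before cycle $s$.

**Lemma 3** *There is a constant $K_{mle}$, depending only on the families of win curves and the exploration bids, such that $\mathbb E\|\hat\gamma(s)-\gamma^{(0)}\|^2\le K_{mle}/s$ for all $s\ge1$ and all $\gamma^{(0)}\in\Gamma^{(0)}$.*

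### 3.2 Upper Bound on the Regret Under BidAlloc and DynBid

**Theorem 1** *Under Assumptions 1 and 2, in both the static and the dynamic setting,*

$$\text{Regret}(\hat\pi,I;\gamma^{(0)})\le KT^4\sqrt{IT},\qquad K=12M\sum_{l=1}^L\frac{k_l}{q_l}+75M^5LK_{mle}.$$

*The constant $K$ does not depend on $I$, $T$, the campaigns, or $\gamma^{(0)}$.*

Since $T^4=\mathcal O(K_1^{2T})$ for every $K_1>1$, this contains Theorems 1 and 4 of FDJQ.

**Proof of Theorem 1:** By Lemma 2, it suffices to bound the expected sum of the losses. Fix a cycle $s$.

We begin with its exploration phase. Let $N_l$ be the number of periods of this phase that start with $\Upsilon_l<sk_l$ and have an active campaign. Whether a period is counted is known before its impression arrives. Hence the expected number of counted periods that bring an impression from $l$ is $q_l\mathbb E[N_l]$. There are at most $k_l$ such periods, because each increases $\Upsilon_l$, and $\Upsilon_l\ge(s-1)k_l$ when the phase begins. Thus $\mathbb E[N_l]\le k_l/q_l$. Every bid of the phase falls in a period counted by some $N_l$. By Lemma 1(i), the expected loss of the phase is at most

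$$4MT\sum_lk_l/q_l. \tag{4}$$

The exploitation phase has at most $Ls$ bids. Lemma 1(ii) bounds the loss of each on every sample path. By Lemma 3, the expected loss of the phase is at most

$$Ls\cdot25M^5T^4\,\mathbb E\|\hat\gamma(s)-\gamma^{(0)}\|^2\le25M^5T^4LK_{mle}. \tag{5}$$

Finally, let $S=\lceil\sqrt{2IT}\,\rceil\le3\sqrt{IT}$. Completing $S$ cycles takes at least $1+\dots+S\ge IT$ bids, so no later cycle places a bid. Multiplying the sum of (4) and (5) by $S$ gives the result. ■

**Remark 1 (Other Allocation Policies):** Theorem A.5 of FDJQ allows bounded campaign-specific penalties and a given allocation rule, also used by the clairvoyant, that depends on the history within the season. It leaves the dependence on $T$ unspecified. Our proof covers this case as well. Take that history as the state, let $e$ in (2) be the penalty of the campaign that would receive the impression, and choose $M$ so that (1) holds for every penalty. The bound $KT^4\sqrt{IT}$ then holds uniformly over all such rules. ■

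### 3.3 Lower Bound on the Regret Under Any Policy

We use the instance constructed by FDJQ.

**Theorem 2** *Let $L=T=1$, $q_1=q>0$, $e=2$, $B=[5/8,11/8]$, $\Gamma^{(0)}=[1/3,1]$, and $p(\gamma,b)=1/2+\gamma(b-1)$. Let each season have one campaign with a positive target. Then the following hold.*

*(i) Assumptions 1 and 2 are satisfied, and all optimal bids are interior.*

*(ii) For every $I\ge1$ and every policy $\pi$, some $\gamma^{(0)}\in\Gamma^{(0)}$ satisfies $\text{Regret}(\pi,I;\gamma^{(0)})\ge q\sqrt I/256$.*

The bid $b=1$ is optimal when $\gamma=1/2$, but its outcome reveals nothing about $\gamma$. A policy with small regret at $1/2$ must bid close to 1. It therefore cannot distinguish $1/2$ from a nearby parameter, under which such bids are costly. This reasoning is that of Broder and Rusmevichientong (2012) and FDJQ. The proof in Appendix B shortens it by using one inequality for whole sample paths in place of a hypothesis test for each season.

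## 4 Concluding Remarks

The upper bound uses only two features of the platform's dynamics: the cost of a period is bounded, and a bid affects the state only through whether it wins. Log-concavity then makes the loss quadratic in the estimation error, and Assumption 2 supplies the estimation rate. Because the proof ignores the structure of the campaigns, we do not expect the power of $T$ in Theorem 1 to be sharp. Indeed, Theorem A.1 of FDJQ gives $\mathcal O(\sqrt{IT}\log^2T)$ for one location with an exponential win curve and campaigns that end in their order of arrival. We leave open whether a comparable bound holds under Assumptions 1 and 2 alone.

## Appendix A Proofs of Lemmas 1 Through 3

**Proof of Lemma 1:** (i) The cost of a period lies in $[-M,M]$, so $|V_{i,t+1}|\le M(T-1)$. By (2), $|f|\le M+2M(T-1)\le2MT$, and hence $\rho\le4MT$.

(ii) Let $\varepsilon=\|\hat\gamma-\gamma^{(0)}\|$. Fix a bidding rule, a starting period, and a starting state. Run the rule to the end of the season under both $\hat\gamma$ and $\gamma^{(0)}$, with the same arrivals and the same uniform random variable deciding each auction. While the runs agree, they place the same bids, so by (1) they separate in any one period with probability at most $M\varepsilon$. Both total costs lie in $[-MT,MT]$, so their expectations differ by at most $TM\varepsilon\cdot2MT$. This holds for every rule, and therefore also for the minima:

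$$|V_{i,t}(c;\hat\gamma)-V_{i,t}(c;\gamma^{(0)})|\le2M^2T^2\varepsilon\qquad\text{for all }i,t,c. \tag{6}$$

Differentiating (2) gives

$$\partial_bf(b;\gamma)=\partial_bp_l(\gamma_l,b)\,\big[\,b+h_l(\gamma_l,b)-v(\gamma)\,\big].$$

The bracket is the virtual cost of the bid minus the value of the impression, and it has the sign of $\partial_bf$. Call it $g(b)$ when $\gamma=\gamma^{(0)}$ and $\hat g(b)$ when $\gamma=\hat\gamma$. Since $h_l$ is nondecreasing in $b$, we have $g'\ge1$. By (1) and (6),

$$|g-\hat g|\le M\varepsilon+4M^2T^2\varepsilon\le\delta:=5M^2T^2\varepsilon\quad\text{on }B.$$

Let $b^*$ minimize $f(\cdot\,;\gamma^{(0)})$ over $B$; we may assume $\hat b\ne b^*$. If $\hat b<b^*$, it is feasible to raise $\hat b$ and to lower $b^*$. Optimality then gives $\hat g(\hat b)\ge0\ge g(b^*)$, and so

$$-\delta\le g(\hat b)\le g(b^*)\le0.$$

If $\hat b>b^*$, the same reasoning gives $0\le g(b^*)\le g(\hat b)\le\delta$. In either case $|g|\le\delta$ between the two bids, and $|\hat b-b^*|\le\delta$ because $g'\ge1$. Consequently,

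$$\rho(\hat b)=\int_{b^*}^{\hat b}\partial_bp_l(\gamma_l^{(0)},b)\,g(b)\,db\le M\delta^2=25M^5T^4\varepsilon^2.\qquad\blacksquare$$

**Proof of Lemma 2:** We suppress the argument $\gamma^{(0)}$. Let $c_{i,t}$, $b_{i,t}$, and $C_{i,t}$ be the state, bid, and cost in period $(i,t)$. Given the history up to and including the arrivals in that period, $C_{i,t}+V_{i,t+1}(c_{i,t+1})$ has expectation $V_{i,t+1}(c^0)+\chi f(b_{i,t})$, by (2). Taking expectations and subtracting (3),

$$\mathbb E\big[C_{i,t}+V_{i,t+1}(c_{i,t+1})-V_{i,t}(c_{i,t})\big]=\mathbb E\big[\chi\,\rho(b_{i,t})\big].$$

Summed over $t$ and $i$, the left side telescopes to the regret. ■

The remaining proofs use Pinsker's inequality (Tsybakov 2009, Lemma 2.5). For distributions $Q_0,Q_1$ on a finite set, it states that $2\,\mathrm{TV}^2\le\mathcal K(Q_0;Q_1)$, where $\mathrm{TV}=1-\sum\min(Q_0,Q_1)$ and $\mathcal K(Q_0;Q_1)=\sum Q_0\log(Q_0/Q_1)$. Write $\mathrm{kl}(x,y)$ for the divergence between Bernoulli distributions with means $x\in[0,1]$ and $y\in(0,1)$. Then

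$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{7}$$

The first inequality is Pinsker's, and the second follows from $\log u\le u-1$.

**Proof of Lemma 3:** Squared errors add over locations, so we fix a location and drop its index. Let $P(\gamma)$ be the vector with entries $P_j(\gamma)=p(\gamma,\bar b_j)$, $j=1,\dots,k$. The Fisher information matrix is $\sum_j\nabla P_j\nabla P_j^{\top}/[P_j(1-P_j)]$. Assumption 2 therefore says that, on $\Gamma^{(0)}$, the map $P$ is injective and its Jacobian $J$ has trivial kernel. We claim that for some $\kappa>0$,

$$\|P(\gamma)-P(\gamma')\|\ge\kappa\|\gamma-\gamma'\|\qquad\text{for all }\gamma,\gamma'\in\Gamma^{(0)}. \tag{8}$$

Otherwise, there is a sequence of pairs $\gamma\ne\gamma'$ along which $(P(\gamma)-P(\gamma'))/\|\gamma-\gamma'\|\to0$. By compactness, we may assume that $\gamma$ and $\gamma'$ converge and that $(\gamma-\gamma')/\|\gamma-\gamma'\|$ tends to a unit vector $u$. By injectivity, $\gamma$ and $\gamma'$ have the same limit $\bar\gamma$. Since $P$ is continuously differentiable, the quotient tends to $J(\bar\gamma)u\ne0$, a contradiction.

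Let $D_j$ be the fraction of wins in the first $s$ trials of the $j$th exploration bid, and let $Z(\gamma)=\sum_j\mathrm{kl}(D_j,P_j(\gamma))$. The log-likelihood equals $-sZ(\gamma)$ plus a term free of $\gamma$, so $\hat\gamma=\hat\gamma(s)$ minimizes $Z$. By (8) and the first inequality in (7),

$$\kappa^2\|\hat\gamma-\gamma^{(0)}\|^2\le2\|P(\hat\gamma)-D\|^2+2\|D-P(\gamma^{(0)})\|^2\le Z(\hat\gamma)+Z(\gamma^{(0)})\le2Z(\gamma^{(0)}).$$

Each $D_j$ has mean $y=P_j(\gamma^{(0)})$ and variance $y(1-y)/s$. The second inequality in (7) thus gives $\mathbb E[Z(\gamma^{(0)})]\le k/s$. The lemma follows with $K_{mle}=\sum_l2k_l/\kappa_l^2$. ■

## Appendix B Proof of Theorem 2

**Proof of Theorem 2:** (i) The win curve is a polynomial that is affine and increasing in $b$, with values in $[1/8,7/8]$ on $\Gamma^{(0)}\times B$. This gives Assumption 1. The single exploration bid $11/8$ wins with probability $1/2+3\gamma/8$, which gives Assumption 2. Since $T=1$, we have $f(b;\gamma)=p(\gamma,b)(b-2)$. This is a quadratic in $b$ with leading coefficient $\gamma$ and minimizer

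$$b^*(\gamma)=\frac32-\frac1{4\gamma}\in[3/4,5/4].$$

(ii) Declining to bid costs 0, whereas bidding 1 has expected cost $-1/2$ under every parameter, and its outcome can be ignored. We may therefore assume that $\pi$ bids at every opportunity. Let $b_i$ be the bid it would place in season $i$, a function of the earlier history.

Let $\varepsilon=\frac12I^{-1/4}$, $\theta_0=1/2$, and $\theta_1=1/2+\varepsilon$. For $j=0,1$, let $Q_j$, $\mathbb E_j$, and $R_j$ be the distribution of the whole history, the expectation, and the regret when $\gamma^{(0)}=\theta_j$. Define

$$X_j=\frac q2\sum_{i=1}^I\big(b_i-b^*(\theta_j)\big)^2.$$

Under $\theta_j$, the loss of a bid $b$ is $\theta_j(b-b^*(\theta_j))^2$. By Lemma 2, $R_0=\mathbb E_0[X_0]$ and $R_1\ge\mathbb E_1[X_1]$.

We have $b^*(\theta_0)=1$ and $b^*(\theta_1)-1=\varepsilon/(1+2\varepsilon)\ge\varepsilon/2$. Since $x^2+y^2\ge(x-y)^2/2$, every history satisfies $X_0+X_1\ge qI\varepsilon^2/16=q\sqrt I/64$. Summing over histories,

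$$R_0+R_1\ge\sum\min(Q_0,Q_1)\,(X_0+X_1)\ge\frac{q\sqrt I}{64}\,(1-\mathrm{TV}). \tag{9}$$

By the chain rule (Cover and Thomas 2006, Theorem 2.5.3), $\mathcal K(Q_0;Q_1)$ is the sum over seasons of the expected divergences conditional on the past. Using (7) and $p(1-p)\ge7/64$,

$$\mathcal K(Q_0;Q_1)=q\sum_{i=1}^I\mathbb E_0\big[\mathrm{kl}\big(p(\theta_0,b_i),p(\theta_1,b_i)\big)\big]\le\frac{64}{7}\,\varepsilon^2q\sum_{i=1}^I\mathbb E_0\big[(b_i-1)^2\big]=\frac{32R_0}{7\sqrt I}.$$

If $R_0\ge q\sqrt I/256$, we are done. Otherwise $\mathcal K(Q_0;Q_1)<1/2$, so $\mathrm{TV}\le1/2$ by Pinsker's inequality. Then (9) gives $R_0+R_1\ge q\sqrt I/128$, and hence $R_1\ge q\sqrt I/256$. ■
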